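# On the number of repetitions needed by easily implementable neural network regression estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A neural network regression estimate is easy to compute if its inner weights are drawn at random, its outer weights are fitted by linear least squares, and the best of $I$ such repetitions is kept. We determine what $I$ repetitions can achieve when the regression function is a sum of $r$ ridge functions of smoothness $p$ in $d$ variables. For every design whose support has Minkowski dimension $s$ we construct an estimate with $L_2$ error of order
$$\big(n\cdot I^{\frac{s-1}{r(d-1)}}\big)^{-\frac{2p}{2p+s}}\qquad\big(1\le I\le n^{\frac{r(d-1)}{2p+1}}\big).$$
No choice among $I$ linear estimates does better. The lower bound matches up to a constant for designs with a positive density and for designs on curved hypersurfaces, and the exponents are sharp for every $s$. In particular, $n^{r(d-1)/(2p+1)}$ is the exact order of the number of repetitions needed for the univariate rate. A low intrinsic dimension does not reduce this number: one repetition suffices on a curve, but the full number is needed on every analytic manifold of dimension at least two which lies in no hyperplane.

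## 1 Introduction

Least squares neural network estimates can exploit low-dimensional structure in a regression function, but in general it is not known how to compute them. A simple substitute is to draw the inner weights at random, obtain the outer weights from a linear system, and keep the best of several attempts. The cost of this method is governed by the number of attempts, which is the subject of this article.

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed with values in $[0,1]^d\times\mathbb R$, where $d\ge2$. An estimate $m_n$ of $m(x)=\mathbf E\{Y|X=x\}$ is judged by its $L_2$ error $\int|m_n-m|^2\,d\mathbf P_X$. We consider the following projection pursuit model.

**Definition 1.** Let $p,C>0$ and $q=\lceil p\rceil-1$. A function $g:\mathbb R\to\mathbb R$ is **$(p,C)$-smooth** if $|g^{(q)}(u)-g^{(q)}(v)|\le C|u-v|^{p-q}$ for all $u,v$. For fixed $r\in\mathbb N$, let $\mathcal F$ be the set of all functions
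$$m(x)=\sum_{l=1}^r g_l(a_l^Tx)$$
with unit vectors $a_l\in\mathbb R^d$ and $(p,C)$-smooth $g_l$ satisfying $\|g_l\|_\infty\le C$.

By Stone (1982), the minimax rate for general $d$-variate functions of smoothness $p$ is $n^{-2p/(2p+d)}$. In the projection pursuit model of Friedman and Stuetzle (1981), nonlinear least squares estimates attain the univariate rate $n^{-2p/(2p+1)}$ up to a logarithmic factor (Section 22.3 in Györfi et al. (2002)). Bauer and Kohler (2019) and Schmidt-Hieber (2020) proved results of this type for neural networks. Nakada and Imaizumi (2020) showed that networks also profit from a design of small Minkowski dimension.

Several authors replace the minimization over the directions by a search. Gaïffas and Lecué (2007) aggregate estimates over a lattice of directions for $r=1$. Braun, Kohler and Walk (2019) start gradient descent repeatedly from random directions for $p\le1$. Our starting point is Braun, Kohler and Krzyżak (2019), who prove two results for all $p>0$ and all bounded designs. Up to logarithmic factors, a single ridge regression fit of the outer weights gives the $d$-dimensional rate. The best of about $(\log n)^2n^{rd/(2p+1)}$ fits with random directions gives the univariate rate.

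We ask what lies between these two results: which rate is possible with $I$ repetitions, and could a better choice of the inner weights save most of them? To allow for every such choice we use the following notion.

**Definition 2.** An **estimate with $I$ repetitions** is an estimate $m_n$ which is selected, by an arbitrary data-dependent rule, from $I$ linear estimates
$$m_{n,i}(x)=\sum_{j=1}^nw_{i,j}(x)\,Y_j\qquad(i=1,\dots,I).$$
The functions $w_{i,j}\in L_2(\mathbf P_X)$ may depend on $X_1,\dots,X_n$ and on auxiliary random variables which are independent of the data.

This includes networks of any size with random inner weights and ridge regression in the output layer. It also includes kernel, spline and kernel ridge estimates tuned over $I$ parameter values.

For $1\le s\le d$ set
$$I_n^*=n^{\frac{r(d-1)}{2p+1}},\qquad \rho_s(n,I)=\Big(n\cdot I^{\frac{s-1}{r(d-1)}}\Big)^{-\frac{2p}{2p+s}}=n^{-\frac{2p}{2p+1}}\Big(\frac{I_n^*}{I}\Big)^{\frac{2p(s-1)}{r(d-1)(2p+s)}}.\tag{1}$$

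Our first result is a neural network estimate with $I\le I_n^*$ repetitions which attains $\rho_s(n,I)$ for every design of dimension $s$, without a logarithmic factor. Our second result is a matching lower bound for all estimates with $I$ repetitions. For $s=d$ the optimal rate is $(nI^{1/r})^{-2p/(2p+d)}$. Thus $I$ repetitions are worth exactly a factor $I^{1/r}$ in the sample size of a $d$-dimensional problem.

Our third result shows that the univariate rate requires of order $I_n^*$ repetitions on every analytic manifold of dimension at least two which spans $\mathbb R^d$. The fourth extends the lower bound for the uniform design, up to a logarithmic factor, to truncated estimates such as that of Braun, Kohler and Krzyżak (2019).

The closest earlier lower bounds concern the case $I=1$. Barron (1993) used orthogonal ridge functions to show that a fixed linear space suffers from the curse of dimensionality. Hayakawa and Suzuki (2020) and Suzuki and Nitanda (2021) proved that linear estimates are inferior to networks, in the latter case also for smooth functions of unknown linear projections. They use that a linear estimate cannot do better on a class than on its convex hull, which fails once a selection is allowed.

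The theory of selection and aggregation of linear estimates (Baraud, Giraud and Huet (2014), Bellec (2018), Peng (2026)) compares a procedure with the best estimate obtainable from a given list. Here we ask how good the best member of a list can be. This is a statistical counterpart of the nonlinear Kolmogorov widths of Temlyakov (1998). To our knowledge, no lower bound on the number of repetitions in projection pursuit was known.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, and $\hat Q(\xi)=\int e^{-2\pi i\xi^Tx}Q(dx)$. The letter $c$ denotes positive constants which may change from one occurrence to the next. Constants, and the meaning of "$n$ sufficiently large", never depend on $I$, on $m\in\mathcal F$ or on the estimate.

Section 2 contains the estimate and its rate of convergence, Section 3 the lower bounds, and Section 4 the proofs.

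## 2 A neural network estimate with a prescribed number of repetitions

Fix $s\in[1,d]$ and an integer $1\le I\le I_n^*$, and set
$$\delta=I^{-\frac1{r(d-1)}},\qquad M=(n\,\delta^{1-s})^{\frac1{2p+s}},\qquad J=M(M\delta)^{s-1}.\tag{2}$$
Since $n^{-1/(2p+1)}\le\delta\le1$, we have
$$M\delta\ge1,\qquad n^{\frac1{2p+d}}\le M\le n^{\frac1{2p+1}},\qquad M\le J,\qquad \rho_s(n,I)=M^{-2p}=\frac Jn.\tag{3}$$

With $I$ attempts the true directions can be matched up to an angle of order $\delta$. We therefore use cells of width $1/M$ along each drawn direction and of width $1/(M\delta)$ across it.

### 2.1 Definition of the network architecture

For $\nu\in\mathbb Z^d$ and $\mathbf j\in\mathbb N_0^d$ with $j_1+\dots+j_d\le q$, let
$$H_\nu(z)=\prod_{i=1}^d\big(1-|z^{(i)}-\nu^{(i)}|\big)_+,\qquad B_{\nu,\mathbf j}(z)=H_\nu(z)\prod_{i=1}^d\big(z^{(i)}-\nu^{(i)}\big)^{j_i}.$$
For a unit vector $b$, let $O_b$ be an orthogonal matrix with first row $b^T$, and put
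$$A_b=M\cdot\mathrm{diag}(1,\delta,\dots,\delta)\cdot O_b.$$
Let $L=\lceil\log n\rceil$. Given directions $b_1,\dots,b_r$, let $\phi(x)$ be the vector of all functions
$$B_{\nu,\mathbf j}(A_{b_l}x)\qquad\text{and}\qquad B_{\nu,\mathbf j}(A_{b_l}x/L)$$
which do not vanish identically on $[0,1]^d$. It has at most $cM(M\delta)^{d-1}$ components. The second, coarser group serves only to avoid a logarithmic factor.

Lemma 5 in Braun, Kohler and Krzyżak (2019) yields the following. For $a\in\mathbb N$, $\|\nu\|_\infty\le a$ and $R\ge ca^c$, there is an explicit network with logistic activation which approximates $B_{\nu,\mathbf j}$ on $[-a,a]^d$ with error at most $ca^c/R$. Its depth and width depend only on $p$ and $d$.

We use these networks with $a=\lceil\sqrt dM\rceil+1$ and $R=n^{c_1}$, and absorb the matrices into their first layer. For $c_1$ sufficiently large this gives a vector $\tilde\phi$ of networks with
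$$\|\tilde\phi(x)-\phi(x)\|\le1/n\qquad(x\in[0,1]^d).\tag{4}$$

### 2.2 Definition of the output weights

For given directions we fit the network $\theta^T\tilde\phi$ by minimizing
$$\frac1n\sum_{j=1}^n|Y_j-\theta^T\tilde\phi(X_j)|^2+\frac\lambda n\|\theta\|^2,\qquad\lambda=c_2\log n.\tag{5}$$
The minimizer solves a linear system and depends linearly on $Y_1,\dots,Y_n$.

### 2.3 Choice of the directions

We draw $I$ tuples $(b_1,\dots,b_r)$, with all directions independent and uniform on the unit sphere. The estimate $m_n$ is the fitted network with the smallest value of (5). It is an estimate with $I$ repetitions in the sense of Definition 2.

### 2.4 Rate of convergence

**Theorem 1.** *Assume that $m\in\mathcal F$, that for some $\sigma>0$*
$$\mathbf E\{e^{t(Y-m(X))}|X\}\le e^{\sigma^2t^2/2}\qquad(t\in\mathbb R),\tag{6}$$
*and that for all $0<h\le1$*
$$\mathrm{supp}(X)\text{ can be covered by at most }c_3h^{-s}\text{ balls of radius }h.\tag{7}$$
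*Define $m_n$ as above with sufficiently large $c_1,c_2$. Then, for $n$ sufficiently large and all $1\le I\le I_n^*$,*
$$\mathbf E\int|m_n-m|^2\,d\mathbf P_X\le c_4\,\rho_s(n,I),$$
*where $c_4$ depends on the design only through $s$ and $c_3$.*

**Remark 1.** Condition (7) always holds with $s=d$. Hence $\lfloor I_n^*\rfloor$ repetitions give the rate $n^{-2p/(2p+1)}$ for every design. Compared with Theorem 2 in Braun, Kohler and Krzyżak (2019), the logarithmic factors and the truncation disappear, while (6) is somewhat stronger than their moment condition. The change from $rd$ to $r(d-1)$ only reflects the normalization of the directions.

## 3 Lower bounds

In this section $Y=m(X)+\varepsilon$, where $\varepsilon$ is standard normal and independent of $X$. The estimates may use knowledge of $\mathbf P_X$.

### 3.1 Optimality of the rate of convergence

**Theorem 2.** *Assume one of the following conditions.*

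*(i) $s=d$, and $\mathbf P_X$ dominates a positive multiple of Lebesgue measure on some ball.*

*(ii) $1<s<d$, and $\mathbf P_X\ge cQ$ for a probability measure $Q$ with $|\hat Q(\xi)|^2=O(\|\xi\|^{-s})$.*

*Let $m_n$ be any estimates with $I_n\le I_n^*$ repetitions.*

**a)** *For $n$ sufficiently large,*
$$\sup_{m\in\mathcal F}\mathbf E\int|m_n-m|^2\,d\mathbf P_X\ge c_5\,\rho_s(n,I_n).$$

**b)** *For every positive sequence $\eta_n\to0$ there is a fixed $m\in\mathcal F$ with*
$$\limsup_{n\to\infty}\frac{\mathbf E\int|m_n-m|^2\,d\mathbf P_X}{\eta_n\,\rho_s(n,I_n)}=\infty.$$

*Both assertions remain true if the selection rule knows $m$.*

Part b) is an individual lower bound in the sense of Antos, Györfi and Kohler (2000).

**Remark 2.** For $d\ge3$, condition (ii) holds with $s=d-1$ if $X$ has a positive continuous density on a compact smooth hypersurface with nonvanishing Gaussian curvature, for instance a sphere (Stein (1993), Chapter VIII, Theorem 1). In this case and in case (i), Theorems 1 and 2 match up to a constant.

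For $1<s_0<d$, the path of a $d$-dimensional fractional Brownian motion on $[0,1]$ with Hurst index $1/s_0$ is almost surely a Salem set (Kahane (1985), Chapter 18). This means that it carries a measure as in (ii) for every exponent below $s_0$. By Hölder continuity it satisfies (7) for every exponent above $s_0$. Letting $s_0\uparrow s$, we see that the bound of Theorem 1 cannot be improved by a power of $n$ for any $s\in(1,d)$.

### 3.2 Designs on manifolds

A general manifold does not have the Fourier decay in (ii). The number of repetitions needed for the univariate rate can nevertheless be determined.

**Theorem 3.** *Let $U\subseteq\mathbb R^{d_0}$ be open and connected, and let $\Phi:U\to\mathbb R^d$ be real analytic. Assume that its Jacobian $\Phi'$ has rank at least two at some point and that $\Phi(U)$ lies in no affine hyperplane. Let $X=\Phi(Z)$, where $\mathbf P_Z$ dominates a positive multiple of Lebesgue measure on some ball in $U$.*

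*Then the assertions of Theorem 2 hold for some $s>1$. In particular, estimates with $I_n$ repetitions can satisfy*
$$\sup_{m\in\mathcal F}\mathbf E\int|m_n-m|^2\,d\mathbf P_X=O\big(n^{-\frac{2p}{2p+1}}\big)$$
*if and only if $\liminf_{n\to\infty} I_n/I_n^*>0$.*

**Remark 3.** If $X$ lies on a Lipschitz curve, Theorem 1 with $s=1$ gives the univariate rate with one repetition. If $X$ lies in a known two-dimensional plane, we can work in this plane, and $n^{r/(2p+1)}$ repetitions suffice. But the two-dimensional design
$$X=(Z_1,Z_2,Z_1^2,\dots,Z_1^{d-1}),\qquad(Z_1,Z_2)\text{ uniform on }[0,1]^2,$$
needs of order $n^{r(d-1)/(2p+1)}$ repetitions, as many as the uniform design on $[0,1]^d$. By (1), tolerating a logarithmic factor in the error saves at most a logarithmic factor in their number.

### 3.3 Truncated estimates

Truncation is not linear, so it needs a separate argument. We allow any pointwise transformation.

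**Theorem 4.** *Let $X$ be uniform on $[0,1]^d$. Let $\tilde m_n$ be an estimate with $I\le I_n^*$ repetitions, and let $m_n(x)=F_n(x,\tilde m_n(x))$ for a measurable function $F_n$. Then, for $n$ sufficiently large,*
$$\sup_{m\in\mathcal F}\mathbf E\int|m_n-m|^2\,d\mathbf P_X\ge c_6\,(\log n)^{-2}\,\big(nI^{1/r}\big)^{-\frac{2p}{2p+d}}.$$

**Remark 4.** Consequently the estimate of Braun, Kohler and Krzyżak (2019) needs $I_n^*$ repetitions, up to a logarithmic factor, to attain its rate uniformly on $\mathcal F$. No change of its architecture or of the law of its inner weights avoids this.

Our lower bounds count the linear estimates which a procedure can possibly return. They are not bounds on the running time of procedures which update the directions using the responses or which combine several fits. For general manifolds, Theorem 3 identifies the threshold $I_n^*$ but not the optimal rate below it.

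## 4 Proofs

### 4.1 Approximation of a projection pursuit model

**Lemma 1.** *Assume (7), let $m\in\mathcal F$, and let $\phi$ be defined with directions $b_1,\dots,b_r$. Set $\omega=1+\max_l\|a_l-b_l\|/\delta$. For $n$ sufficiently large the following holds.*

**a)** *We have $\|\phi(x)\|\le c$ for all $x$, and at most $cJ$ components of $\phi$ are nonzero somewhere on $\mathrm{supp}(X)$.*

**b)** *There is $\theta^*$ with $\|\theta^*\|^2\le c\,\omega^{2p}J/L$ and $|\theta^{*T}\phi-m|\le c\,\omega^pM^{-p}$ on $\mathrm{supp}(X)$.*

**Proof.** It suffices to treat one summand $g(a^Tx)$ and the corresponding matrix $A=A_b$.

a) We have $|B_{\nu,\mathbf j}|\le1$, and at most $2^d$ of the $H_\nu$ are nonzero at any point. This bounds $\|\phi(x)\|$.

The matrix $A$ maps a ball of radius $h$ into a box with sides $2hM,2hM\delta,\dots,2hM\delta$. Applying (7) with $h=1/(M\delta)$, we see that at most $ch^{-s}\cdot hM=cJ$ of the functions $H_\nu(Ax)$ are nonzero somewhere on $\mathrm{supp}(X)$. For the functions $H_\nu(Ax/L)$ we take $h=\min\{1,L/(M\delta)\}$. Since $hM/L\ge1$ and $1/h\le M\delta$, their number is at most $ch^{-s}\cdot hM/L\le cJ/L$.

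b) Let $x_\nu=A^{-1}\nu$. Let $P_\nu(x)$ be the Taylor polynomial of $g$ of degree $q$ around $a^Tx_\nu$, evaluated at $a^Tx$. We have
$$|a^T(x-x_\nu)|\le|b^T(x-x_\nu)|+\|a-b\|\,\|x-x_\nu\|\le\frac{\sqrt d\,\omega}M\|Ax-\nu\|_\infty,$$
and therefore
$$|P_\nu(x)-g(a^Tx)|\le c\,\big(\omega\|Ax-\nu\|_\infty/M\big)^p\qquad(x\in\mathbb R^d).\tag{8}$$
The $H_\nu$ form a partition of unity, so $P(x)=\sum_\nu H_\nu(Ax)P_\nu(x)$ differs from $g(a^Tx)$ by at most $c\,\omega^pM^{-p}$.

Since $L$ is an integer, $H_\mu(z/L)=\sum_\nu H_\mu(\nu/L)H_\nu(z)$. Hence
$$P(x)=\sum_\mu H_\mu(Ax/L)P_{L\mu}(x)+\sum_\nu H_\nu(Ax)\sum_\mu H_\mu(\nu/L)\big(P_\nu(x)-P_{L\mu}(x)\big).$$
By (8), the polynomial multiplying $H_\mu(Ax/L)$ is bounded by $c\,\omega^p$ on the support of this function. The polynomial multiplying $H_\nu(Ax)$ is bounded by $c(\omega L/M)^p$ on the support of that one.

All norms on the polynomials of degree at most $q$ on $[-1,1]^d$ are equivalent. So the same bounds hold for the coefficients of $B_{\mu,\mathbf j}(Ax/L)$ and $B_{\nu,\mathbf j}(Ax)$, respectively. We omit all terms which vanish on $\mathrm{supp}(X)$. By the counts in a), the remaining coefficients satisfy
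$$\|\theta^*\|^2\le c\,\omega^{2p}\big(J/L+J(L/M)^{2p}\big)\le c\,\omega^{2p}J/L.\qquad\Box$$

### 4.2 Approximation of random ridge functions by a linear space

Fix a real even Schwartz function $\psi$ with $\int\psi^2=1$ whose Fourier transform is supported in $\{1/8\le|t|\le1/4\}$. For a sequence $\zeta=(\zeta_j)_{j\in\mathbb Z}$ of independent uniform signs let
$$h_\zeta(u)=\sum_j\zeta_j\psi(u-j).$$
Every derivative of $h_\zeta$ is bounded uniformly in $\zeta$. So there are constants $c_7$ and $c_8\le1$ such that $\|h_\zeta\|_\infty\le c_7$ and, for all $k\ge1$, the function $c_8k^{-p}h_\zeta(k\,\cdot)$ is $(p,C)$-smooth and bounded by $C$.

The Poisson summation formula gives
$$\sum_j\psi(u-j)\psi(v-j)=K(u-v),\qquad K(u)=\int|\hat\psi(t)|^2e^{2\pi itu}\,dt,\qquad K(0)=1.$$
For a probability measure $Q$ on $[0,1]^d$ define
$$\kappa_k(a,b)=\iint K\big(ka^T(x-x')\big)\,K\big(kb^T(x-x')\big)\,Q(dx)\,Q(dx').$$

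In this subsection we assume that $\mathbf P_X\ge cQ$ and that, for some spherical cap $\mathcal C$ and some $\gamma>0$ with $\gamma\ne d-1$,
$$\kappa_k(a,b)\le\frac ck\,\big(1+k\|a-b\|\big)^{-\gamma}\qquad(a,b\in\mathcal C,\ k\ge1).\tag{9}$$
We set $s=\min\{1+\gamma,d\}$ and denote the uniform distribution on $\mathcal C$ by $\tau$.

The next lemma says that one linear space can serve only a small set of directions. Its second moment argument is in the spirit of Kaufman's (1968) proof of the projection theorem.

**Lemma 2.** *Let $k\ge1$ and let $V\subseteq L_2(Q)$ be a finite-dimensional subspace. There is a set $\mathcal A(V)\subseteq\mathcal C$ with*
$$\tau(\mathcal A(V))\le c\,\big(k^{-s}\dim V\big)^{\frac{d-1}{s-1}}$$
*such that for all $a\in\mathcal C\setminus\mathcal A(V)$ and all $f\in L_2(Q)$*
$$\mathbf P\Big\{\mathrm{dist}_{L_2(Q)}\big(f-h_\zeta(ka^T\cdot),\,V\big)\le\tfrac14\Big\}\le2e^{-c\sqrt k}.$$

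**Proof.** Define $\Psi_a:\ell_2(\mathbb Z)\to L_2(Q)$ by $(\Psi_ay)(x)=\sum_jy_j\psi(ka^Tx-j)$. The operator $\Sigma_a=\Psi_a\Psi_a^*$ has kernel $K(ka^T(x-x'))$. Hence $\mathrm{tr}\,\Sigma_a=1$ and $\mathrm{tr}(\Sigma_a\Sigma_b)=\kappa_k(a,b)$. Let $\Pi$ be the orthogonal projection onto $V$, and set
$$\mathcal A=\mathcal A(V)=\{a\in\mathcal C:\mathrm{tr}(\Pi\Sigma_a)\ge1/2\}.$$

Suppose that $\mu=\tau(\mathcal A)>0$, and let $\bar\Sigma=\mu^{-1}\int_{\mathcal A}\Sigma_a\,\tau(da)$. The Cauchy–Schwarz inequality gives
$$\frac14\le\big(\mathrm{tr}(\Pi\bar\Sigma)\big)^2\le\dim V\cdot\|\bar\Sigma\|_{HS}^2\le\frac{\dim V}\mu\,\sup_{a\in\mathcal C}\int_{\mathcal A}\kappa_k(a,b)\,\tau(db).$$
We now use (9) and $\tau\{b:\|a-b\|\le t\}\le ct^{d-1}$. If $\gamma>d-1$, the last integral is at most $ck^{-d}$. If $\gamma<d-1$, we split it at $\|a-b\|=\mu^{1/(d-1)}$ and obtain the bound $ck^{-1-\gamma}\mu^{1-\gamma/(d-1)}$. In both cases $\mu^{(s-1)/(d-1)}\le ck^{-s}\dim V$, which is the first assertion.

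Now let $a\notin\mathcal A$ and $G=\Psi_a^*(\mathrm{Id}-\Pi)\Psi_a$. Then $\mathrm{tr}\,G\ge1/2$. Since $0\preceq G\preceq\Psi_a^*\Psi_a$, we also have
$$\|G\|_{op}\le\|G\|_{HS}\le\kappa_k(a,a)^{1/2}\le ck^{-1/2}.$$
Let $\zeta'$ be an independent copy of $\zeta$, and let $\xi=\zeta-\zeta'$. If the event in the lemma occurs for both $\zeta$ and $\zeta'$, then $\xi^TG\xi\le1/4$. On the other hand, $\mathbf E\,\xi^TG\xi=2\,\mathrm{tr}\,G\ge1$.

For independent centered $\xi_j$ bounded by $2$, the Hanson–Wright inequality (Rudelson and Vershynin (2013)) states that
$$\mathbf P\{|\xi^TG\xi-\mathbf E\,\xi^TG\xi|>t\}\le2\exp\big(-c\min\{t^2/\|G\|_{HS}^2,\ t/\|G\|_{op}\}\big).$$
It extends to our infinite sequence because the series for $h_\zeta$ converges uniformly on bounded sets. Taking $t=1/2$ shows that the square of the probability in question is at most $2e^{-c\sqrt k}$. $\Box$

**Lemma 3.** *Let $I\le I_n^*$, define $M$ by (2), and let $k=\Gamma M$ with a sufficiently large constant $\Gamma\ge1$. Let $0<\alpha\le k^{-p}$ and*
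$$m(x)=f(x)+\alpha\sum_{l=1}^rh_{\zeta^{(l)}}(ka_l^Tx).$$
*Here $a_1,\dots,a_r$ are independent with law $\tau$, and $f$ is a bounded random function which may depend on them. The sign sequences $\zeta^{(l)}$ are independent of each other and of $(f,a_1,\dots,a_r)$. All of these are independent of the design, the noise and the auxiliary variables. Then, for $n$ sufficiently large, any $I$ linear estimates satisfy*
$$\mathbf P\Big\{\min_{i\le I}\int|m_{n,i}-m|^2\,d\mathbf P_X\ge c\,\alpha^2\Big\}\ge\frac12.$$

**Proof.** We condition on $X_1,\dots,X_n$ and the auxiliary variables. Then $m_{n,i}=\Lambda_i\mathbf Y$ for a fixed linear map $\Lambda_i:\mathbb R^n\to L_2(Q)$, where $\mathbf Y=(Y_j)_{j\le n}$. Put $t=1/(8c_7\sqrt n)$. Let $V_i$ be spanned by the left singular vectors of $\Lambda_i$ with singular value larger than $t$. Since $\mathbf P_X\ge cQ$, it suffices to bound the errors in $L_2(Q)$.

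*Indices with $\dim V_i>J$.* Given $m$, the coordinates $N_u$ of $m_{n,i}-m$ along these singular vectors are independent normal variables with variance at least $t^2$. Whatever their means are, $\mathbf E\,e^{-4N_u^2/t^2}\le1/3$. Markov's inequality gives
$$\mathbf P\Big\{\sum_uN_u^2\le t^2J/8\Big\}\le e^{J/2}\,3^{-J}\le e^{-J/2}.$$
Moreover, $t^2J/8=cM^{-2p}\ge c\,\alpha^2$.

*Indices with $\dim V_i\le J$.* We have $k^{-s}J=\Gamma^{-s}\delta^{s-1}$ and $\delta^{d-1}=I^{-1/r}$. So Lemma 2 gives $\tau(\mathcal A(V_i))^r\le1/(4I)$ if $\Gamma$ is large. With probability at least $3/4$, therefore, each such $i$ has an index $l$ with $a_l\notin\mathcal A(V_i)$.

Fix such directions and such a pair $(i,l)$, and condition on everything except $\zeta^{(l)}$. With $h=h_{\zeta^{(l)}}(ka_l^T\cdot)$ and $\mathbf h=(h(X_j))_{j\le n}$, we have
$$(m_{n,i}-m)/\alpha=f_0-h+\Lambda_i\mathbf h$$
for a fixed $f_0\in L_2(Q)$. The distance from $\Lambda_i\mathbf h$ to $V_i$ is at most $t\|\mathbf h\|\le1/8$. By Lemma 2, $\|m_{n,i}-m\|_{L_2(Q)}\ge\alpha/8$ except with probability $2e^{-c\sqrt k}$.

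Altogether the exceptional probability is at most $1/4+I(e^{-J/2}+2e^{-c\sqrt k})$. By (3), this is below $1/2$ for large $n$. $\Box$

### 4.3 Auxiliary results on the design

**Lemma 4.** *If $|\hat Q(\xi)|^2\le c(1+\|\xi\|)^{-1-\gamma}$ with $\gamma>0$, then (9) holds on every cap in which $a^Tb\ge0$ for all $a,b$.*

**Proof.** Inserting the definition of $K$ gives
$$\kappa_k(a,b)=\iint|\hat\psi(t)|^2\,|\hat\psi(t')|^2\,\big|\hat Q\big(k(ta-t'b)\big)\big|^2\,dt\,dt'.$$
On the domain of integration we have $\|ta-t'b\|\ge c(|t-t'|+\|a-b\|)$. For $tt'>0$ this follows from $\|ta-t'b\|^2=(t-t')^2+tt'\|a-b\|^2$. For $tt'<0$ it follows from $\|ta-t'b\|^2\ge t^2+t'^2$. Hence
$$\kappa_k(a,b)\le c\int_{\mathbb R}\big(1+k\|a-b\|+k|u|\big)^{-1-\gamma}du=\frac ck\big(1+k\|a-b\|\big)^{-\gamma}.\qquad\Box$$

**Lemma 5.** *Under the assumptions of Theorem 3 there are a probability measure $Q$ with $\mathbf P_X\ge cQ$, a cap $\mathcal C$ and $\gamma\in(0,1/2]$ for which (9) holds.*

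**Proof.** By analyticity we may replace $U$ by a ball on which $\Phi'$ has rank at least two everywhere and on which $\mathbf P_Z$ dominates a multiple of Lebesgue measure. For $v\ne0$, the function $v^T\Phi$ is not constant on any open subset of $U$.

*Step 1: choice of the cap.* For $a\in\mathbb R^d$, let $N(a)$ be the space of all $v$ such that $\Phi'(z)^Tv$ and $\Phi'(z)^Ta$ are linearly dependent for every $z\in U$. We claim that $N(a)=\mathbb Ra$ for all $a$ near some unit vector $a_0$.

The space $N(a)$ is defined by the vanishing of $2\times2$ minors. These are bilinear forms in $(a,v)$, and finitely many of them span all others. So $N(a)$ is the kernel of a finite matrix which depends linearly on $a$. Choose a unit vector $a_0$ at which its rank is maximal. The rank is constant near $a_0$, so any $v_0\in N(a_0)$ extends to a smooth map $a\mapsto v(a)\in N(a)$ on a neighborhood of $a_0$ in $\mathbb R^d$.

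Let $U'\subseteq U$ be a ball on which $\Phi'(z)^Ta_0\ne0$. For $z\in U'$ and $a$ near $a_0$ we can write
$$\Phi'(z)^Tv(a)=\mu(z,a)\,\Phi'(z)^Ta$$
with a smooth function $\mu$. Since $\Phi'(z)$ has rank at least two, its range contains a vector $y\ne0$ orthogonal to $a_0$. Then $y^Tv(a)=\mu(z,a)\,y^Ta$. Differentiating at $a=a_0$ gives
$$y^Tv'(a_0)=\mu(z,a_0)\,y^T.$$
Thus the continuous function $\mu(\cdot,a_0)$ takes values among the finitely many eigenvalues of $v'(a_0)$. It therefore equals a constant $\mu_0$ on $U'$. Then $(v_0-\mu_0a_0)^T\Phi$ is constant on $U'$, so $v_0=\mu_0a_0$. As $\dim N(a)$ is constant near $a_0$, the claim follows.

*Step 2: a bound for intersections of slabs.* Choose $z_0\in U'$ and number the coordinates so that $\partial_1(a_0^T\Phi)(z_0)\ne0$. Consider the maps
$$z\mapsto(u,y)=\big(a^T\Phi(z),\,(z^{(2)},\dots,z^{(d_0)})\big).$$
By the inverse function theorem with parameters, there are a small closed cap $\mathcal C$ around $a_0$, a ball $U_0$ around $z_0$ and a compact box $T\times B$ with the following property. For $a\in\mathcal C$, the map has an inverse $G_a:T\times B\to U$ whose image contains $U_0$, and $G_a(u,y)$ is analytic in $(a,u,y)$ on a neighborhood of $\mathcal C\times T\times B$.

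Let $Q$ be the image under $\Phi$ of the uniform distribution on $U_0$. In the coordinates $(u,y)$, this uniform distribution has a density bounded uniformly in $a$. For $a\in\mathcal C$ and a unit vector $v\perp a$ put
$$F_{a,v}(u,y,y')=v^T\big(\Phi(G_a(u,y))-\Phi(G_a(u,y'))\big).$$
This function does not vanish identically. Otherwise $v^T\Phi$ would be a function of $a^T\Phi$ on an open set, and analyticity would give $v\in N(a)$.

Hence at each point $(a,v,u,y,y')$ some directional derivative of $F_{a,v}$ of some order $j\ge0$ is nonzero, and it stays bounded away from zero nearby. If a univariate function satisfies $|f^{(j)}|\ge1$ on an interval, with $j\ge1$, then $\{|f|\le t\}$ has measure at most $c(j)t^{1/j}$ there (Carbery, Christ and Wright (1999)). By Fubini's theorem and compactness there is $\gamma\in(0,1/2]$ such that $\{|F_{a,v}|\le t\}$ has measure at most $c\min\{1,t\}^\gamma$ in $T\times B\times B$, uniformly in $a$ and $v$.

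Let $D$ be the difference of two independent points with law $Q$, with coordinates $(u,y)$ and $(u',y')$. Then $a^TD=u-u'$ and $|v^TD-F_{a,v}(u,y,y')|\le c|u-u'|$. Integrating first over $u'$, we obtain
$$\mathbf P\{|a^TD|\le h,\ |v^TD|\le t\}\le c\,h\min\{1,t\}^\gamma\qquad(0<h\le t\le\infty).\tag{10}$$

*Step 3: proof of (9).* For $a,b\in\mathcal C$ write $b=a\cos\vartheta+v\sin\vartheta$ with a unit vector $v\perp a$ and $\sin\vartheta\ge c\|a-b\|$. Since $|K(u)|\le c(1+|u|)^{-3}$,
$$\kappa_k(a,b)\le c\sum_{j\ge0}2^{-3j}\,\mathbf P\{|a^TD|\le2^j/k,\ |b^TD|\le2^j/k\}.$$
On the $j$-th event we have $|v^TD|\le2^{j+1}/(k\sin\vartheta)$. By (10), its probability is at most $c\,2^{2j}k^{-1}(1+k\|a-b\|)^{-\gamma}$. Summing over $j$ gives (9). $\Box$

### 4.4 Proof of Theorem 1

Let $\phi_i,\tilde\phi_i,\omega_i$ belong to the $i$-th repetition. Let $i^*$ minimize $\omega_i$, and write $\omega=\omega_{i^*}$. A uniform direction falls within distance $t\le2$ of a given one with probability at least $ct^{d-1}$. Hence
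$$\mathbf P\{\omega>1+t\}\le\exp\big(-cI(t\delta)^{r(d-1)}\big)=\exp\big(-ct^{r(d-1)}\big),$$
and so $\mathbf E\,\omega^{2p}\le c$. We now condition on the directions and set $\varrho=\omega^{2p}J/n$. By (3), it suffices to bound the conditional risk by $c\varrho$.

Write $m_n=\hat\theta^T\tilde\phi_{\hat\imath}$. Take $\theta^*$ from Lemma 1 for the repetition $i^*$, and put
$$f^*=\theta^{*T}\tilde\phi_{i^*},\qquad u=\hat\theta^T\phi_{\hat\imath}-\theta^{*T}\phi_{i^*},\qquad t^2=\|\hat\theta\|^2+\|\theta^*\|^2.$$
By Lemma 1 and (4), we have on $\mathrm{supp}(X)$
$$|f^*-m|^2+\frac\lambda n\|\theta^*\|^2\le c\varrho,\qquad|m_n-f^*-u|\le\frac{2t}n.\tag{11}$$

*Step 1: the empirical error.* Let $\varepsilon_j=Y_j-m(X_j)$, and let $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ denote the empirical inner product and norm. By the definition of $m_n$,
$$\|m_n-m\|_n^2+\frac\lambda n\|\hat\theta\|^2\le\|f^*-m\|_n^2+\frac\lambda n\|\theta^*\|^2+2\langle\varepsilon,m_n-f^*\rangle_n.$$
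Let $\Pi_i$ be the orthogonal projection in $\mathbb R^n$ onto the span of the components of $\phi_i$ and $\phi_{i^*}$, evaluated at the design. Its rank is at most $cJ$. Set $\chi=\max_i\|\Pi_i\varepsilon\|_n$. Then the last inner product is at most $\chi\|u\|_n+2\|\varepsilon\|_nt/n$. Together with (11), this yields
$$\Delta:=\|u\|_n^2+\frac\lambda nt^2\le c\Big(\varrho+\frac{t^2}{n^2}+\chi\|u\|_n+\frac{\|\varepsilon\|_nt}n\Big).$$
For large $n$ we can absorb the terms containing $\|u\|_n$ and $t$, which gives $\Delta\le c(\varrho+\chi^2+\|\varepsilon\|_n^2/n)$.

Let $G$ be an independent standard normal vector in $\mathbb R^n$. Given the design, (6) implies
$$\mathbf E\,e^{\|\Pi_i\varepsilon\|^2/(4\sigma^2)}=\mathbf E\,e^{G^T\Pi_i\varepsilon/(\sqrt2\sigma)}\le\mathbf E\,e^{\|\Pi_iG\|^2/4}\le2^{cJ}.$$
By Jensen's inequality, the conditional mean of $\chi^2$ is at most $c(J+\log I)/n\le cJ/n$. Therefore
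$$\mathbf E\{\Delta\,|\,X_1,\dots,X_n\}\le c\varrho.\tag{12}$$

*Step 2: the $L_2$ error.* We use the matrix Chernoff bound (Theorem 1.1 in Tropp (2012)). If independent positive semidefinite $N\times N$ matrices have norm at most $b$ and their sum has mean $\mathrm{Id}$, then the sum has an eigenvalue below $1/2$ with probability at most $Ne^{-1/(8b)}$.

For fixed $i$, let $v_j$ be the concatenation of $\phi_i(X_j)$ and $\phi_{i^*}(X_j)$, and let $S=n\,\mathbf E\,v_1v_1^T+\lambda\,\mathrm{Id}$. We apply the bound to the matrices $S^{-1/2}(v_jv_j^T+\frac\lambda n\mathrm{Id})S^{-1/2}$, with $b=c/\lambda+1/n$. Both $N$ and $I$ are bounded by a power of $n$. So for large $c_2$, outside an event of probability at most $1/n$ which depends only on the design, we have for all $i$
$$\mathbf E\,v_1v_1^T\preceq\frac2n\Big(\sum_jv_jv_j^T+\lambda\,\mathrm{Id}\Big).$$
This gives $\int u^2d\mathbf P_X\le2\Delta$. On the exceptional event we still have $\int u^2d\mathbf P_X\le ct^2\le cn\Delta$. Now (12) yields $\mathbf E\int u^2d\mathbf P_X\le c\varrho$.

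Finally, (11) implies $\int|m_n-m|^2d\mathbf P_X\le c(\int u^2d\mathbf P_X+\varrho+\Delta)$, and the assertion follows. $\Box$

### 4.5 Proof of Theorems 2 and 3

In case (ii) of Theorem 2, Lemma 4 gives (9) with $\gamma=s-1$. In case (i) we choose $Q$ with a smooth density supported in the ball, and obtain (9) with $\gamma=d$. For Theorem 3 we use Lemma 5 and set $s=1+\gamma$. So Lemma 3 applies in all cases.

For part a), take $f=0$ and $\alpha=c_8k^{-p}$. Then $m\in\mathcal F$ and $\alpha^2=c\,\rho_s(n,I_n)$. Since the supremum over $\mathcal F$ is at least the average over our random $m$, the assertion follows.

For part b), choose large $n_1<n_2<\dots$ with $\eta_{n_t}\le8^{-t}$. Let $k_t$ be the value of $k$ in Lemma 3 for $(n_t,I_{n_t})$. With independent sign sequences $\zeta^{(l,t)}$ put
$$m(x)=\sum_{l=1}^r\sum_{t=1}^\infty2^{-t}c_8k_t^{-p}\,h_{\zeta^{(l,t)}}(k_ta_l^Tx).$$
Then $m\in\mathcal F$. We apply Lemma 3 at sample size $n_t$, collecting the terms with other values of $t$ in $f$.

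It follows that, with probability at least $1/3$ over $m$, the conditional probability of an error of at least $c\,4^{-t}\rho_s(n_t,I_{n_t})$ is at least $1/4$. By the reverse Fatou lemma, some $m$ has this property for infinitely many $t$. For these $t$ the ratio in b) is at least $c\,2^t$.

Lemma 3 bounds the minimum over all $I$ estimates, so the selection rule plays no role.

In the last assertion of Theorem 3, necessity follows from a) and (1), because $s>1$. Sufficiency follows from Theorem 1 with $s=d$ and $I=\min\{I_n,\lfloor I_n^*\rfloor\}$. $\Box$

### 4.6 Proof of Theorem 4

Let $\ell=\lceil c_9\log n\rceil$ and $k=\lceil\Gamma(n\ell^2I^{1/r})^{1/(2p+d)}\rceil$ with large constants $c_9$ and $\Gamma$. By (3) with $s=d$, we have $k\le n$ for large $n$, and $k^d\ge\Gamma^dI^{1/r}$.

The functions $e_\xi(x)=\sqrt2\cos(2\pi\xi^Tx)$, $\xi\in\{1,\dots,k\}^d$, are orthonormal. Let $\alpha=c_{10}k^{-p}$ with $c_{10}$ small. Then $m_S=\alpha\sum_{\xi\in S}e_\xi$ lies in $\mathcal F$ for every set $S$ of $r$ frequencies. Since $\alpha^2\ge c(\log n)^{-2}\rho_d(n,I)$, it suffices to refute the assumption that the risk is at most $\alpha^2/40$ for every $S$.

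Choose $S$ uniformly at random. Draw independent uniform test points $x_1,\dots,x_\ell$, and let $\|\cdot\|_\ell$ be their empirical norm. Write $\mathbf e_\xi=(e_\xi(X_j))_{j\le n}$. For large $n$, each of the following events has probability at least $0.9$.

1. We have $\|m_n-m_S\|_\ell<\alpha/2$. This follows from the assumption and Markov's inequality.
2. We have $\|m_{S'}-m_{S''}\|_\ell\ge\alpha$ for all $S'\ne S''$. This follows from Hoeffding's inequality and a union bound if $c_9$ is large.
3. We have $\|\sum_{\xi\in E}\mathbf e_\xi\mathbf e_\xi^T\|_{op}\le2n$ for all $E$ with $|E|\le n/(\log n)^5$. Indeed, for a uniformly bounded orthonormal system of size $N$, this bound holds simultaneously for all $|E|\le cn/(\log N)^4$ with probability at least $1-N^{-(\log N)^3}$ (Theorem 12.31 in Foucart and Rauhut (2013)).

Let $\hat S_i$ minimize $\|F_n(\cdot,m_{n,i}(\cdot))-m_{S'}\|_\ell$ over $S'$. On the first two events, $S=\hat S_i$ for some $i$.

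We now fix the test points, the auxiliary variables and a design in the third event. Then $\hat S_i$ is a function of $\Pi_i\mathbf Y$, where $\Pi_i$ is the orthogonal projection onto the span of the $\ell$ vectors $(w_{i,j}(x_u))_{j\le n}$, $u=1,\dots,\ell$. Put
$$E_i=\{\xi:\alpha^2\|\Pi_i\mathbf e_\xi\|^2>1/\ell\}.$$
Every $E\subseteq E_i$ with $|E|\le n/(\log n)^5$ satisfies
$$\frac{|E|}{\ell\alpha^2}\le\mathrm{tr}\Big(\Pi_i\sum_{\xi\in E}\mathbf e_\xi\mathbf e_\xi^T\Big)\le2n\ell.$$
Since $2n\ell^2\alpha^2=o(n/(\log n)^5)$, this forces $|E_i|\le2n\ell^2\alpha^2$.

Group the sets $S$ according to $S\cap E_i$. There are at most $(1+|E_i|)^r$ groups. Within one group, the laws of $\Pi_i\mathbf Y$ are normal with identity covariance on a space of dimension at most $\ell$. Their means lie within distance $r/\sqrt\ell$ of a common point $y_0$. Their densities relative to the normal law centered at $y_0$ are therefore at most $\exp(r\|y-y_0\|/\sqrt\ell)$. The events $\{\hat S_i=S\}$ are disjoint, so
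$$\sum_{S\text{ in the group}}\mathbf P_S\{\hat S_i=S\}\le\mathbf E\exp\big(r\|G\|/\sqrt\ell\big)\le c,$$
where $G$ is standard normal in $\mathbb R^\ell$. Summing over the groups and over $i$, we arrive at
$$0.7\le c\,I\,\frac{(1+2n\ell^2\alpha^2)^r}{\binom{k^d}r}\le c\,\big(\Gamma^{-d}+\Gamma^{-(2p+d)}\big)^r,$$
with $c$ independent of $\Gamma$. For large $\Gamma$ this is a contradiction. $\Box$
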